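\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}

\title{A Random Bias Shows That GANs May Have No Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) is trained by playing a zero-sum game, and this game need not have a Nash equilibrium. Farnia and Ozdaglar proved this for $f$-GANs and for first-order and second-order Wasserstein GANs that fit Gaussian data with a spectrally bounded linear generator. Their proof studies the optimal discriminator of each formulation separately. In this work, we prove their theorem, including its claim on local equilibria, by one averaging argument. A random bias makes the generator reproduce the data distribution exactly, so the value at an equilibrium cannot be positive. Yet every fixed generator concedes a positive value to an elementary discriminator. The proof uses no optimal discriminator, duality theorem, or transport map. It also removes the monotonicity condition on $f$ and both restrictions on dimension from the original statement.
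\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) \cite{goodfellow} learn a distribution by setting a generator $G$, which turns noise into samples, against a discriminator $D$, which scores samples by how real they look. For function classes $\mathcal{G},\mathcal{D}$ and an objective $V$, training amounts to the problem
\begin{equation}
\min_{G\in\mathcal{G}}\;\max_{D\in\mathcal{D}}\; V(G,D).
\end{equation}
A pair $(G^*,D^*)$ is a \emph{Nash equilibrium} if
\begin{equation}\label{eq:nash}
V(G^*,D)\,\le\, V(G^*,D^*)\,\le\, V(G,D^*)\qquad\text{for all } G\in\mathcal{G},\ D\in\mathcal{D}.
\end{equation}
It is a \emph{local} Nash equilibrium if these inequalities hold for all feasible parameters near those of $G^*$ and $D^*$.

Must an equilibrium exist when regularization keeps the generator from matching the data? The title result of Farnia and Ozdaglar \cite[Theorem 1]{farnia} gives a negative answer for the $f$-GAN, the Wasserstein GAN (WGAN), and the second-order Wasserstein GAN (W2GAN). In each case they establish a convexity property of the discriminator's best response. For the $f$-GAN they use the Gaussian likelihood ratio and a condition on $t^2f''(t)$. For the W2GAN they use Brenier's theorem and the optimal transport map between Gaussians. For the WGAN they use a convex envelope argument in dimension one.

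We show that the best response is not needed, because the three cases have a common cause:
\begin{center}
\emph{The data distribution is a mixture of translates of any feasible generator,\\ although no single generator produces it.}
\end{center}
By the first half of this statement, the value at an equilibrium would be at most zero. By the second half, it would be positive. The tools are the addition of independent Gaussians, Fubini's theorem, a Gaussian tail bound, and completing a square. The local claim of \cite{farnia} concerns quadratic discriminators, and it reduces to the same contradiction because the relevant local optima are global.

\section{Related Work}

The theorem proved here is due to \cite{farnia}, whose proof is the only earlier one we know. That paper also develops proximal equilibria, a separate subject that we do not treat.

The idea that a mixture of generators can defeat every discriminator comes from Arora et al.\ \cite[Section 4]{arora}. They mix generators that approximate point masses in order to construct approximate equilibria. We use mixing to rule out pure equilibria, and the case $\bW=0$ of our Proposition \ref{prop:average} is essentially their observation. Keeping the weights $\bW$ fixed and mixing only over the bias lets the same argument reach local equilibria.

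Comparing the upper and lower values of a game is classical \cite{neumann}, and it has been done for GANs before. Grnarova et al.\ \cite[Theorem 1]{grnarova} bound the duality gap of the vanilla GAN from below by the Jensen--Shannon divergence, and Ge et al.\ \cite{ge} show that an equilibrium generator must produce the data distribution. Both results assume players of unlimited capacity, whereas our generator is constrained. Zhang \cite[Section 3.1]{zhang} excludes equilibria in a finite-sample moment-matching GAN by showing that the generator's best response has value zero while the discriminator's has positive value. Our proof has the same outline, but Zhang's zero value comes from solving a moment equation in a different game. What we add to these works is the observation that mixing over the bias and comparing values yields all of \cite[Theorem 1]{farnia}.

\section{An Initial Example on Equilibrium in GANs}

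The argument is easiest to see for the one-dimensional WGAN. Here $X\sim\mathcal{N}(0,\sigma^2)$, $Z\sim\mathcal{N}(0,1)$, $|w|\le 1<\sigma$, and the objective is $\E[D(X)]-\E[D(wZ+u)]$ for $1$-Lipschitz $D$.

Fix $w$ and $D$, and draw $u$ from $\mathcal{N}(0,\sigma^2-w^2)$. Then $wZ+u$ is distributed as $X$, so the objective averages to zero and some $u$ makes it non-positive. Now fix $w$ and $u$ instead. The discriminator $D(x)=|x-u|$ earns at least $(\sigma-1)\sqrt{2/\pi}>0$. Hence no pair satisfies \eqref{eq:nash}. The next two sections carry this argument over to the general case.

\section{Review of GAN Formulations}\label{sec:review}

For data $\bX\in\mathbb{R}^d$ and noise $\bZ\in\mathbb{R}^k$, all our objectives have the form
\begin{equation}\label{eq:V}
V(G,D)=\E\bigl[D(\bX)\bigr]-\E\bigl[\widehat D(G(\bZ))\bigr],\qquad\text{where }\ \widehat D\ge D\ \text{ pointwise}.
\end{equation}
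Discriminators are Borel functions. Both expectations are understood to be finite at an equilibrium, though a deviation may have infinite value. Appendix \ref{app:conventions} comments on these conventions.

\subsection{Vanilla GAN \& $f$-GAN}

Let $f$ be a real convex function on an interval containing $(0,\infty)$, with $f(1)=0$ and conjugate $f^*(s)=\sup_t\{st-f(t)\}$. The $f$-GAN \cite{nowozin} takes $\widehat D=f^*\circ D$ with $D$ unconstrained. Choosing $t=1$ gives $f^*(s)\ge s$, so $\widehat D\ge D$. The vanilla GAN \cite{goodfellow} is the case $f(t)=t\log t-(t+1)\log\frac{t+1}{2}$, up to an additive constant and the change of variable $D\mapsto\log(2D)$.

\subsection{Wasserstein GANs}

The WGAN \cite{arjovsky} takes $\widehat D=D$ with $D$ ranging over $1$-Lipschitz functions. The W2GAN \cite{feizi} has cost $c(\bx,\by)=\kappa\Vert\bx-\by\Vert^2$, for the Euclidean norm and any normalization $\kappa>0$, and takes
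\begin{equation}
\widehat D(\by)=D^c(\by):=\sup_{\bx}\,\bigl\{D(\bx)-c(\bx,\by)\bigr\}.
\end{equation}
Choosing $\bx=\by$ gives $\widehat D\ge D$. We consider two discriminator classes for the W2GAN. The first consists of the \emph{$c$-concave} functions, those for which $\kappa\Vert\bx\Vert^2-D(\bx)$ is a closed proper convex function. The second consists of the \emph{quadratic} functions $D_{A,\bb}(\bx)=\bx^TA\bx+\bb^T\bx$, where $A$ is taken symmetric without loss of generality. In this class the $c$-concavity constraint $A\preceq\kappa I$ may be either imposed or omitted.

\section{Non-Existence of Nash Equilibrium Solutions in GANs}

From now on we work in the setting of \cite[Theorem 1]{farnia}, with arbitrary dimensions $d,k\ge1$:
\begin{equation}\label{eq:setting}
\bX\sim\mathcal{N}(\mathbf{0},\sigma^2I_d),\qquad \bZ\sim\mathcal{N}(\mathbf{0},I_k),\qquad G_{\bW,\bu}(\bz)=\bW\bz+\bu,\qquad \sigma_{\max}(\bW)\le1<\sigma .
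\end{equation}
Here $\sigma_{\max}$ is the largest singular value, and the bias $\bu\in\mathbb{R}^d$ is free. The first proposition says that a random bias holds any discriminator to a non-positive value.

\begin{prop}\label{prop:average}
Fix a feasible $\bW$ and let $\bU\sim\mathcal{N}(\mathbf{0},\sigma^2I-\bW\bW^T)$. For every objective of the form \eqref{eq:V} and every $D$ with $\E|D(\bX)|<\infty$,
\[
\E_{\bU}\bigl[V(G_{\bW,\bU},D)\bigr]\le0 .
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:average}.
\end{proof}

A fixed generator, in contrast, is less spread out than the data, and each discriminator class can detect this.

\begin{prop}\label{prop:positive}
In the WGAN, in the W2GAN with either discriminator class, and in every $f$-GAN whose $f$ is not affine on $[1,\infty)$, each feasible $G$ admits a feasible $D$ with $V(G,D)>0$.
\end{prop}
\begin{proof}
Appendix \ref{app:positive} checks that an absolute value, a parabola, and a step function, respectively, will do.
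\end{proof}

The two propositions together give the theorem.

\begin{thm}\label{thm:main}
In the setting \eqref{eq:setting}, the following hold for all dimensions $d$ and $k$.
\begin{itemize}[leftmargin=*]
\item If $f$ is not affine on $[1,\infty)$, the $f$-GAN with unconstrained discriminators has no Nash equilibrium.
\item The W2GAN with $c$-concave discriminators has no Nash equilibrium. With quadratic discriminators, it has no \textbf{local} Nash equilibrium.
\item The WGAN with $1$-Lipschitz discriminators has no Nash equilibrium.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

This theorem contains \cite[Theorem 1]{farnia}. That statement assumes $d=k=1$ for the WGAN. For the $f$-GAN it assumes that $d=k$ and that $t^2f''(t)$ is non-decreasing. Such an $f$ is either affine on all of $(0,\infty)$ or has $f''(t)>0$ for all large $t$, and the latter implies our hypothesis. The affine case, where the divergence vanishes identically, is also excluded in \cite{farnia}, whose proof takes $f$ strictly convex. It has to be excluded, since for $f\equiv0$ the generator $G_{I,\mathbf{0}}$ and the discriminator $D\equiv0$ form an equilibrium. One newly covered example is Neyman's $\chi^2$-divergence $f(t)=(t-1)^2/t$, for which $t^2f''(t)=2/t$ decreases.

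\begin{remark}
Remark 1 of \cite{farnia} exhibits equilibria in the reversed regime $\sigma<1\le\sigma_{\min}(\bW)$. This is consistent with our argument. In that regime $\sigma^2I-\bW\bW^T$ is negative definite, so the random bias of Proposition \ref{prop:average} does not exist.
\end{remark}

\begin{thebibliography}{10}

\bibitem{goodfellow}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio.
Generative adversarial nets. In \emph{NeurIPS}, 2014.

\bibitem{farnia}
F.~Farnia and A.~Ozdaglar.
GANs may have no Nash equilibria. arXiv:2002.09124, 2020.
Conference version: Do GANs always have Nash equilibria? In \emph{ICML}, PMLR 119:3029--3039, 2020. We follow the arXiv numbering.

\bibitem{arora}
S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang.
Generalization and equilibrium in generative adversarial nets (GANs). In \emph{ICML}, 2017. arXiv:1703.00573.

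\bibitem{neumann}
J.~von Neumann.
Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320, 1928.

\bibitem{grnarova}
P.~Grnarova, K.~Y. Levy, A.~Lucchi, N.~Perraudin, I.~Goodfellow, T.~Hofmann, and A.~Krause.
A domain agnostic measure for monitoring and evaluating GANs. In \emph{NeurIPS}, 2019. arXiv:1811.05512.

\bibitem{ge}
H.~Ge, Y.~Xia, X.~Chen, R.~Berry, and Y.~Wu.
Fictitious GAN: Training GANs with historical models. arXiv:1803.08647, 2018.

\bibitem{zhang}
S.~Zhang.
On the Nash equilibrium of moment-matching GANs for stationary Gaussian processes. In \emph{Mathematical and Scientific Machine Learning}, 2022. arXiv:2203.07136.

\bibitem{nowozin}
S.~Nowozin, B.~Cseke, and R.~Tomioka.
$f$-GAN: Training generative neural samplers using variational divergence minimization. In \emph{NeurIPS}, 2016.

\bibitem{arjovsky}
M.~Arjovsky, S.~Chintala, and L.~Bottou.
Wasserstein generative adversarial networks. In \emph{ICML}, 2017.

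\bibitem{feizi}
S.~Feizi, F.~Farnia, T.~Ginart, and D.~Tse.
Understanding GANs in the LQG setting: Formulation, generalization and stability. \emph{IEEE Journal on Selected Areas in Information Theory}, 2020.

\end{thebibliography}

\begin{appendices}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:average}}\label{app:average}

Since $\bW\bW^T\preceq I$, the matrix $\sigma^2I-\bW\bW^T$ is a valid covariance. Take $\bU$ independent of $\bZ$, so that $\bW\bZ+\bU$ is distributed as $\bX$. The negative part of $\widehat D(\bX)$ is integrable because $\widehat D\ge D$. The Fubini--Tonelli theorem therefore gives
\[
\E_{\bU}\bigl[V(G_{\bW,\bU},D)\bigr]
=\E\bigl[D(\bX)\bigr]-\E\bigl[\widehat D(\bW\bZ+\bU)\bigr]
=\E\bigl[D(\bX)-\widehat D(\bX)\bigr]\le0 .
\]

\subsection{Proof of Proposition \ref{prop:positive}}\label{app:positive}

Write $G=G_{\bW,\bu}$ and $\bY=G(\bZ)$. The first coordinate of $\bY$ is $Y_1\sim\mathcal{N}(u_1,\tau^2)$ with $0\le\tau\le1$.

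\medskip\noindent\textbf{Proof for WGANs:}
Take $D(\bx)=|x_1-u_1|$. Zero is the median of $X_1$, so $\E|X_1-u_1|\ge\E|X_1|$ and
\[
V(G,D)\ge\E|X_1|-\E|Y_1-u_1|=(\sigma-\tau)\sqrt{2/\pi}>0 .
\]

\medskip\noindent\textbf{Proof for W2GANs:}
For $\gamma<\kappa$, the function $D(\bx)=\gamma\Vert\bx-\bu\Vert^2$ is $c$-concave. Completing the square gives
\begin{equation}\label{eq:parabola}
D^c(\by)=\frac{\gamma\kappa}{\kappa-\gamma}\,\Vert\by-\bu\Vert^2 .
\end{equation}
Take $\gamma=\kappa(1-1/\sigma)$. Since $\E\Vert\bX-\bu\Vert^2\ge d\sigma^2$ and $\E\Vert\bY-\bu\Vert^2=\operatorname{tr}(\bW\bW^T)\le d$,
\[
V(G,D)\ge\kappa(1-1/\sigma)\,d\sigma^2-\kappa(\sigma-1)\,d=\kappa d(\sigma-1)^2>0 .
\]
Dropping the constant term of $D$ leaves $V$ unchanged and puts $D$ in the quadratic class as well.

\medskip\noindent\textbf{Proof for $f$-GANs:}
As $f$ is not affine on $[1,\infty)$, it has a subgradient $\alpha$ at $1$ and a subgradient $\beta>\alpha$ at some $t>1$. Then $f^*(\alpha)=\alpha$ and $f^*(\beta)=\beta t-f(t)<\infty$. Let $D(\bx)=\beta$ if $x_1>r$ and $D(\bx)=\alpha$ otherwise, so that
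\[
V(G,D)=(\beta-\alpha)\Pr(X_1>r)-\bigl(f^*(\beta)-\alpha\bigr)\Pr(Y_1>r).
\]
For $r>|u_1|$ we have
\[
\Pr(Y_1>r)\le e^{-(r-u_1)^2/2},\qquad \Pr(X_1>r)\ge(2\pi\sigma^2)^{-1/2}\,e^{-(r+1)^2/(2\sigma^2)}.
\]
Because $\sigma>1$, the ratio $\Pr(Y_1>r)/\Pr(X_1>r)$ tends to zero. Hence $V(G,D)>0$ for large $r$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Given a candidate equilibrium $(G_{\bW,\bu^*},D^*)$, put $h(\bu)=V(G_{\bW,\bu},D^*)$.

\medskip\noindent\textbf{Proof for Nash equilibria, in all three formulations:}
At a Nash equilibrium,
\begin{center}
(i) $D^*$ maximizes $V(G_{\bW,\bu^*},\cdot)$ over $\mathcal{D}$, \qquad (ii) $\bu^*$ minimizes $h$ over $\mathbb{R}^d$.
\end{center}
Applying Proposition \ref{prop:positive}, (i), (ii), and Proposition \ref{prop:average} in that order gives the contradiction
\begin{equation}\label{eq:chain}
0\,<\,\sup_{D\in\mathcal{D}}V(G_{\bW,\bu^*},D)\,=\,h(\bu^*)\,\le\,\E\bigl[h(\bU)\bigr]\,\le\,0 .
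\end{equation}

\medskip\noindent\textbf{Proof for local Nash equilibria of the quadratic W2GAN:}
It suffices to show that a local equilibrium with $D^*=D_{A,\bb}$ still satisfies (i) and (ii). We have
\begin{equation}\label{eq:quad}
D_{A,\bb}^c(\by)=-\kappa\Vert\by\Vert^2+\sup_{\bx}\,\bigl\{(\bb+2\kappa\by)^T\bx-\bx^T(\kappa I-A)\bx\bigr\}\;\ge\;-\kappa\Vert\by\Vert^2 .
\end{equation}
As a supremum of affine functions of $(A,\bb)$, this is convex in $(A,\bb)$, while $\E[D_{A,\bb}(\bX)]$ is linear. Thus $V$ is concave on the convex set of discriminator parameters. A local maximum of finite value is then global, which is (i).

For (ii), suppose first that $\kappa I-A$ has an eigenvector $\be$ with eigenvalue at most zero. Letting $\bx$ run over multiples of $\be$ in \eqref{eq:quad} shows that $D_{A,\bb}^c=+\infty$ off the hyperplane $H=\{\by:(\bb+2\kappa\by)^T\be=0\}$. If $\bu\notin H$, then $\bW\bZ+\bu$, whose mean is $\bu$, lies off $H$ with positive probability, so $h(\bu)=-\infty$. Such $\bu$ exist arbitrarily close to $\bu^*$, contradicting local minimality.

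Hence $\kappa I-A$ is positive definite, and the supremum in \eqref{eq:quad} equals
\[
\tfrac14(\bb+2\kappa\by)^T(\kappa I-A)^{-1}(\bb+2\kappa\by).
\]
It follows that $h$ is a polynomial of degree at most two. A local minimum of such a polynomial is global, which is (ii). Now \eqref{eq:chain} applies and finishes the proof. \qed

\section{Comments on the Conventions}\label{app:conventions}

\noindent\textbf{Finite values:}
The requirement of finite expectations at an equilibrium is automatic for Lipschitz discriminators. It is also automatic for $c$-concave ones. There $D$ is bounded above and $D^c$ is bounded below by quadratics, so the only possible infinite value is $-\infty$, which is not a best response. For $c$-concave quadratics, $-\infty$ is not a local best response either, because $(tA,t\bb)$ has finite value for every $0<t<1$. The requirement therefore matters only for unconstrained discriminators. For these it discards pairs with an infinite or undefined objective, and the proof in \cite{farnia} likewise does not count infinite values as solutions.

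\medskip\noindent\textbf{$c$-concavity:}
Our definition is the standard one and is the one used in the proofs of \cite{farnia}. Section 4.2 of that paper words the definition differently, asking that $D$ be the $c$-transform of some function. Theorem \ref{thm:main} holds under that reading too. The only $c$-concave discriminator we need is $\gamma\Vert\bx-\bu\Vert^2$ with $0<\gamma<\kappa$, and by \eqref{eq:parabola} it is the $c$-transform of $\frac{\gamma\kappa}{\kappa+\gamma}\Vert\bx-\bu\Vert^2$.

\end{appendices}

\end{document}
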